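# A sharp threshold for reading the symmetry class from quantum work in Gaussian random Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sudden quench between two independent Gaussian random Hamiltonians with $N$ levels, the work probability density has the same large-$N$ limit in the orthogonal, unitary and symplectic ensembles. We ask how many repetitions $k$ of the quench, on a single draw of the Hamiltonians, are needed before the work values reveal the ensemble. For exactly recorded work, fixed spectral widths and any fixed nonzero temperature, we prove that there is a sharp threshold at $k_c\simeq(N/\sum_np_n^2)^{1/2}$, where the $p_n$ are the initial thermal populations. Above it the ensemble can be identified with probability tending to one as $N\to\infty$. Below it we determine the joint law of all $k$ work values up to a vanishing error in total variation. The number of repeated values is then asymptotically the only information about the ensemble. The best chance of telling the orthogonal from the unitary ensemble jumps at the threshold from about $0.589$ to $1$.

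## I. Introduction

The work done on a quantum system in a sudden quench is a random variable, the difference between a final and an initial energy level. For chaotic systems it is natural to model both Hamiltonians with random matrix theory (RMT). This was done for the Gaussian unitary ensemble (GUE) in Ref. [1]. Arrais *et al.* [2] then found the large-dimension work characteristic function at every temperature. Their formula is the same for the GUE and for the orthogonal (GOE) and symplectic (GSE) ensembles, and they observed that it also describes single draws. Later studies treated moments, Loschmidt echoes and interacting systems [3,4].

The formula of Ref. [2] thus carries no trace of time-reversal symmetry. An experiment, however, produces a list of work values from one pair of Hamiltonians. How long can this list pass for independent samples from the formula, and when does it reveal the symmetry class? We assume that only the work is recorded, and not the two energies separately, as in the measurement scheme of Ref. [5].

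Several neighboring questions have been studied. References [6,7] bound the number of queries needed to test time-reversal symmetry of an unknown unitary. Reference [8] shows that level repulsion cannot be detected with resources polynomial in $\ln N$. The spectrum of a tensor product of two Haar unitaries is locally Poissonian [9], which suggests that energy differences hide level repulsion well. The class enters the frame potentials of quench protocols through moments of eigenvector overlaps [10]. On the geometric side, Ref. [11] reconstructs points on a line from unlabeled distances by finding the integer relations created by cycles, an idea that we borrow. Thresholds for reconstruction from random labeled distances are obtained in Refs. [12,13]. To our knowledge, the joint law of repeated work measurements has not been determined for any of the three ensembles.

Here we determine that law, at fixed nonzero temperature, up to the number of repetitions at which the class becomes identifiable. We find this number with its constant, and show that the transition is discontinuous.

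Section II defines the problem and collects the RMT tools. Section III states the main result. Sections IV and V prove it below and above the threshold, and Sec. VI concludes. Two spectral estimates are proved in the Appendices.

## II. Background

### A. Work records

Let $\nu=1,2,4$ label the GOE, GUE and GSE. The Hamiltonians $H$ and $\tilde H$ are independent and belong to the same class. Counting Kramers doublets once, the levels $E_1<\dots<E_N$ of $H$ have density proportional to

$$\prod_{i<j}(E_j-E_i)^\nu\;e^{-\nu N\sum_iE_i^2/a^2}.\tag{1}$$

Their empirical measure $\mu$ tends to the semicircle probability density $\rho$ of radius $a$. Tildes denote the same objects for $\tilde H$. We center both spectra at zero, since other centers only shift the work. The radii $a,\tilde a$ and the inverse temperature $0\le\beta<\infty$ are fixed as $N\to\infty$.

The transition probabilities of the quench are $|U_{mn}|^2$. Here $U$ is a Haar orthogonal, unitary or quaternion unitary $N\times N$ matrix, independent of the levels. A draw $\omega=(E,\tilde E,U)$ has the work distribution

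$$P=\sum_{m,n}p_n|U_{mn}|^2\,\delta_{\tilde E_m-E_n},\qquad p_n=\frac{e^{-\beta E_n}}{\sum_je^{-\beta E_j}}.\tag{2}$$

Put $z(\beta)=\int e^{-\beta y}\rho(y)dy=2I_1(a\beta)/(a\beta)$, with $I_1$ the modified Bessel function, and $\rho_\beta(y)=e^{-\beta y}\rho(y)/z(\beta)$. The formula of Ref. [2] is the Fourier transform of

$$Q(w)=\int\rho_\beta(y)\,\tilde\rho(y+w)\,dy.\tag{3}$$

This density is Lipschitz. On its support it is comparable to $d(w)^2$, where $d(w)=a+\tilde a-|w|$.

We draw $\omega$ once and perform $k$ runs, each starting from the thermal state. The *record* $(w_1,\dots,w_k)$ consists of $k$ independent samples from $P$. Its law, including the randomness of $\omega$, is $\mathcal R_\nu$. We compare laws by the total variation distance $\mathrm{TV}$. The best probability of deciding correctly between two equally likely laws is $(1+\mathrm{TV})/2$.

### B. Tools from RMT

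The letters $C,c$ denote positive constants, and $L$ denotes a deterministic factor $N^{o(1)}$. All three may change from line to line. An event has *overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$.

Let $\gamma_n$ be the $(n-\frac12)/N$ quantile of $\rho$, and let $\hat n=\min(n,N+1-n)$. The rigidity theorem [14] states that, with overwhelming probability,

$$|E_n-\gamma_n|\le LN^{-2/3}\hat n^{-1/3}\quad\text{for all }n.\tag{4}$$

We call such a spectrum *rigid*. If $f$ has total variation $V$ on $I=[-a-1,a+1]$, a rigid spectrum satisfies

$$\Big|\int f\,d(\mu-\rho)\Big|\le LV/N.\tag{5}$$

In particular $Np_n=[1+O(L/N)]e^{-\beta E_n}/z(\beta)$, and

$$N\sum_np_n^2\to\kappa:=z(2\beta)/z(\beta)^2.$$

On the compact groups $SO(N)$, $U(N)$ and $Sp(N)$, a function that is 1-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2}$ [15]. Functions of the $|U_{mn}|$ have the same law on $O(N)$ as on $SO(N)$. For numbers $A_{mn}\in[0,1]$ this gives

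$$\Pr\Big\{\Big|\big(N\textstyle\sum A_{mn}|U_{mn}|^2\big)^{1/2}-\big(\sum A_{mn}\big)^{1/2}\Big|>t\Big\}\le Ce^{-ct^2}.\tag{6}$$

Let $\Omega$ be the event that both spectra are rigid and the following hold:

- $|U_{mn}|^2\le L/N$ for all $m,n$.
- $\sum_np_n^2|U_{mn}|^2=(\kappa+o(1))/N^2$, uniformly in $m$.
- $\sum_{m\in A,n\in A'}|U_{mn}|^2\ge|A||A'|/(2N)$ whenever $|A|,|A'|\ge N^{0.6}$.
- Every row and column sum of $|U_{mn}|^4$ is at most $C/N$.

This event has overwhelming probability. The first three items follow from Eq. (6) and union bounds. The last follows from concentration of the $\ell^4$ norms.

We also use the known scales of the smallest gaps. For each fixed $K$, the $K$th smallest gap is $O(N^{-3/2})$ in probability for the GOE [16], and $O(N^{-4/3})$ in probability for the GUE [17].

Finally, we need two estimates, proved in Appendices A and B. The first requires no smoothness of the test function. Write $S(\phi)=N\int\phi\,d(\mu-\rho)$, and let $\|\phi\|_2$ be the Lebesgue $L^2$ norm.

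**Lemma 1.** *For $\nu=1,2,4$ and every real Borel function with $|\phi|\le1$,*

$$\ln\mathbb E\,e^{S(\phi)}\le L_1\,(1+N\|\phi\|_2^2),\qquad L_1=C\ln^4N.$$

By Markov's inequality, each bounded $\phi$ therefore satisfies

$$|S(\phi)|\le L\big(\|\phi\|_\infty+\sqrt N\|\phi\|_2\big)\tag{7}$$

with overwhelming probability. The bound on the failure probability does not depend on $\phi$.

**Lemma 2.** *Uniformly in $n$ and $s>0$,*

$$\Pr\{E\text{ is rigid and }E_{n+1}-E_n\le s/N\}\le Ls^{1+\nu}.$$

## III. RMT approach to the work record

Represent the $2N$ levels as vertices, and each run as an edge from its initial to its final level. This bipartite multigraph is hidden from the observer, but its cycles leave a mark: the alternating sum of the work around a cycle vanishes. A cycle of length two is a repeated work value.

Given $\omega$, the mean number of edges between $m$ and $n$ is $\Lambda_{mn}=kp_n|U_{mn}|^2$. We regard $\Lambda$ as a symmetric $2N\times2N$ matrix. Set $v_m=1$ on final levels and $v_n=Np_n/\sqrt\kappa$ on initial levels. For $k=O(N)$ and $\omega\in\Omega$ we have, entry by entry,

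$$\Lambda v=(k/k_c+o(1))\,v,\qquad c\le v\le C,\qquad\Lambda\le L/N,\qquad\Lambda^2\le C/N,\tag{8}$$

where

$$k_c=\frac N{\sqrt\kappa}=N\,\frac{2I_1(a\beta)}{\sqrt{a\beta\,I_1(2a\beta)}}.\tag{9}$$

Thus $k_c$ is the point where the branching number of the graph reaches one, the usual percolation criterion [18].

To describe the record below $k_c$, define a *loop* of length $2\ell$ as an unoriented cyclic arrangement of $2\ell$ distinct runs, with its junctions labeled alternately initial and final. There are $k(k-1)\cdots(k-2\ell+1)/(2\ell)$ such loops. A *pattern* is a set of loops that share no run. For $0<\alpha<1$, let $\mathcal M_\nu$ be the law of the following artificial record.

1. Draw independent Poisson numbers of loops of lengths $2\ell$, with means
$$\lambda_1=\Big(\frac12+\frac1\nu\Big)\alpha^2,\qquad\lambda_\ell=\frac{\alpha^{2\ell}}{2\ell}\quad(\ell\ge2).\tag{10}$$
Choose a uniformly random pattern with these numbers, or the empty pattern if they do not fit.
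2. Give the junctions independent energies, with density $\rho_{2\beta}$ if initial and $\tilde\rho$ if final. The work of a run on a loop is its final energy minus its initial energy.
3. Give all other runs independent work values with density $Q$.

Only $\lambda_1$ depends on the class. We can now state the main result.

**Theorem.** *Fix $a,\tilde a>0$ and $0\le\beta<\infty$, and let $N\to\infty$ with $k/k_c\to\alpha$.*

*(a) If $0<\alpha<1$, then $\mathrm{TV}(\mathcal R_\nu,\mathcal M_\nu)\to0$. Consequently*

$$\mathrm{TV}(\mathcal R_\nu,Q^{\otimes k})\to1-\sqrt{1-\alpha^2}\;e^{-\alpha^2/\nu},\tag{11}$$

$$\mathrm{TV}(\mathcal R_\nu,\mathcal R_{\nu'})\to\mathrm{TV}\Big(\mathrm{Poi}\big[(\tfrac12+\tfrac1\nu)\alpha^2\big],\ \mathrm{Poi}\big[(\tfrac12+\tfrac1{\nu'})\alpha^2\big]\Big).\tag{12}$$

*(b) If $\alpha>1$, there is a function of the record that equals $\nu$ with probability tending to one, for each $\nu\in\{1,2,4\}$.*

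Equations (11) and (12) follow directly from the first assertion. With no loops the artificial record has law $Q^{\otimes k}$, and with a loop it lies on a Lebesgue null set. Since

$$\lambda:=\sum_\ell\lambda_\ell=\alpha^2/\nu-\tfrac12\ln(1-\alpha^2),$$

this gives Eq. (11). For Eq. (12), the number of loops of length two can be read from the record, and given that number the construction does not depend on $\nu$.

As $\alpha\uparrow1$, the distance (11) rises continuously to one, but the distance (12) does not. For the GOE against the GUE it tends to

$$2e^{-1}-\tfrac52e^{-3/2}\approx0.178.$$

Just below $k_c$, an observer is therefore almost sure that the data are not independent samples from $Q$, yet guesses the class correctly at most $59\%$ of the time.

### A. Infinite temperature

At $\beta=0$ we have $k_c=N$. The class is revealed once each level has been visited slightly more than once on average, although only a fraction of order $1/N$ of the transitions has been seen.

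### B. Low temperature

For $a\beta\gg1$, with $N\to\infty$ taken first, $k_c/N\simeq2\pi^{-1/4}(a\beta)^{-3/4}$. Cooling lowers the threshold because the runs share fewer initial levels. For the three temperatures simulated in Ref. [2], Eq. (9) gives $k_c/N\approx0.99$, $0.65$ and $0.13$.

## IV. Analysis below the threshold

We first show that the record looks independent when it is sorted into very narrow bins. We then include the cycles. Finally, we show that the positions inside the bins carry no further information.

### A. Binned records

In this subsection we assume only $k=O(N)$. Set

$$\delta=N^{-0.34},\qquad\epsilon=N^{-1.52},\qquad J=\{w:d(w)\ge\delta\}.$$

Partition the line into intervals, each inside or outside $J$, so that the bin $B(w)$ containing $w$ has length

$$|B(w)|\asymp\epsilon\,\max(d(w),\delta)^{-3/2}\le N^{-1.01}.\tag{13}$$

For rigid spectra, Eq. (4) gives

$$\max\big(d(\tilde E_m-E_n),\delta\big)\ge c\big[(\hat m/N)^{2/3}+(\hat n/N)^{2/3}\big].\tag{14}$$

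Hence at most $CN^2\delta^3$ transitions lie outside $J$. On $\Omega$,

$$P(J^c)+Q(J^c)\le L\delta^3=o(1/N).\tag{15}$$

**Lemma 3.** *With overwhelming probability, $|P(B)/Q(B)-1|\le N^{-0.06}$ for every bin $B\subset J$.*

*Proof.* Let $d$ be the value of $d(w)$ at a point of $B$. Then $N^2Q(B)\asymp N^2\epsilon\sqrt d\ge N^{0.31}$. Let $P_0$ be the measure (2) with $|U_{mn}|^2$ replaced by $1/N$. Fix a rigid $\tilde E$ and put

$$\phi(y)=\mathbf 1_{|y|\le a+\delta}\,\frac{e^{-\beta y}}{z(\beta)}\,\#\{m:\tilde E_m-y\in B\}.$$

For rigid $E$ we have $N^2P_0(B)=[1+O(L/N)]\sum_n\phi(E_n)$. By Eq. (5),

$$N\int\phi\rho=N\int_B\sum_m\rho_\beta(\tilde E_m-w)\,dw=N^2Q(B)+O(LN|B|).$$

Also $\|\phi\|_\infty\le L$, and at most $CNd^{3/2}$ final levels contribute to $\phi$. Thus $\|\phi\|_2^2\le LNd^{3/2}|B|\le LN\epsilon$. Equation (7) gives $|S(\phi)|\le LN^{0.24}$, so that $P_0(B)/Q(B)=1+O(LN^{-0.07})$.

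Given the spectra, Eq. (6) yields $P(B)/P_0(B)=1+O(LN^{-0.15})$. A union bound over the bins in $J$ finishes the proof. ∎

**Lemma 4.** *Uniformly over deterministic Borel functions $g$ supported in $J$ with $|g|\le1$,*

$$\mathbb E\Big[\mathbf 1_\Omega\exp\Big(\frac NL\Big|\int g\,d(P-Q)\Big|\Big)\Big]\le2.$$

*Proof.* For rigid spectra, $N\int g\,d(P-P_0)=\sum A_{mn}(|U_{mn}|^2-1/N)$ with $|A_{mn}|\le C$. Apply Eq. (6) to the positive and negative parts of $A$. Both square roots there are $O(N)$, so this term has Gaussian tails on a scale of order one.

The difference $P_0-Q$ is the image, under subtraction of the two energies, of

$$(\mu_\beta-\rho_\beta)\otimes\tilde\rho+\rho_\beta\otimes(\tilde\mu-\tilde\rho)+(\mu_\beta-\rho_\beta)\otimes(\tilde\mu-\tilde\rho),$$

where $\mu_\beta=\sum p_n\delta_{E_n}$. The convolution of $g$ with a density of bounded variation is Lipschitz. By Eq. (5), the first two terms therefore contribute at most $L$ to $N\int g\,d(P_0-Q)$.

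For the third term put

$$h(y)=\int g(y'-y)\,d(\tilde\mu-\tilde\rho)(y'),\qquad\phi=\Big(h-\int h\rho_\beta\Big)e^{-\beta y}\,\mathbf 1_I.$$

On $\Omega$ its contribution has modulus at most $C|S(\phi)|$. For $|t|\le c$, Lemma 1 gives

$$\mathbb E\big[e^{tS(\phi)}\,\big|\,\tilde E\big]\le\exp\Big(L_1+CL_1t^2N\int_Ih^2\Big).$$

Moreover $\mathbb Ee^{s\sqrt Nh(y)}\le e^{L_1(1+Cs^2)}$ for all real $s$. This follows from Lemma 1 if $|s|\le\sqrt N$, and from $|h|\le2$ otherwise. Averaging over a Gaussian $s$ gives $\mathbb Ee^{cNh(y)^2/L_1}\le2e^{L_1}$.

Jensen's inequality in $y$ now shows that $\mathbb Ee^{tS(\phi)}\le2e^{2L_1}$ for $t=\pm c/L_1$. Hölder's inequality, with a large enough $L$, combines the terms. ∎

The next step is the standard second-moment method for testing mixtures [19]. We state it in a form that survives conditioning.

**Lemma 5.** *Fix $D$, and draw $\omega$ from any law whose density with respect to the ensemble is at most $N^D$. The binned record is then within $o(1)$ in total variation of binned $Q^{\otimes k}$, uniformly over such laws.*

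*Proof.* Condition on $\Omega$ and on the event of Lemma 3. This costs $o(1)$ and leaves a density at most $2N^D$. Let $g_\omega=P(B)/Q(B)-1$ on each bin $B\subset J$, and $g_\omega=0$ outside $J$. By Eq. (15), it suffices to show that

$$R=\mathbb E_\omega\prod_{i=1}^k[1+g_\omega(w_i)]$$

tends to one in $L^1(Q^{\otimes k})$.

Equation (15) also gives $k\int g_\omega Q=o(1)$. Thus $R$ has mean $1+o(1)$, and its second moment is at most

$$[1+o(1)]\;\mathbb E_{\omega,\omega'}\exp\Big(k\int g_\omega g_{\omega'}Q\Big),$$

with $\omega'$ an independent copy. Now $\int g_\omega g_{\omega'}Q=\int g_\omega\,d(P_{\omega'}-Q)$. Fix $\omega$ and apply Lemma 4 to $N^{0.06}g_\omega$. By Jensen's inequality the expectation is at most $(4N^D)^{LN^{-0.06}}\to1$. The variance of $R$ therefore tends to zero. ∎

### B. Cycles

From now on $0<\alpha<\alpha_1<1$. Fix $\omega\in\Omega$. By Eq. (8), the row sums of $\Lambda^j$ are at most $C\alpha_1^j$. The mean number of ways to realize a list of edges by distinct runs is at most the product of the corresponding entries of $\Lambda$. This has four consequences.

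1. Two given distinct vertices are connected with probability at most $L/N$.
2. The mean number of cycles longer than $r$ is at most $\sum_{j>r}\mathrm{Tr}\,\Lambda^j\le C\alpha_1^r$.
3. A component with two cycles contains a path with two extra edges joining its ends to vertices of the path. The probability that one exists is at most $\sum_jCN\alpha_1^j(jL/N)^2=o(1)$.
4. Each fixed moment of the size of the component of a vertex is bounded, because $t+1$ connected vertices are joined by a tree made of at most $2t$ paths. The largest component therefore has at most $L$ vertices with probability $1-o(1)$.

Call the graph *tame* if every component has at most one cycle and at most $L$ vertices. It is tame with probability $1-o(1)$.

Say that a pattern $\Gamma$ *occurs* if its loops are vertex-disjoint cycles of the graph. The *$\Gamma$-data* are the energies at its junctions and the work values of all runs outside $\Gamma$. We bin these energies in intervals of length $N^{-2}$, and the work values as before. Let $\mathcal M_\Gamma$ be the law of the $\Gamma$-data in steps 2 and 3 of the artificial record. Define $q_\Gamma$ as a product over the loops of $\Gamma$: a loop of length $2\ell$ contributes $(\kappa/N^2)^\ell$, with an extra factor $1+2/\nu$ if $\ell=1$.

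**Lemma 6.** *Uniformly over patterns of bounded total length, $\Gamma$ occurs with probability $[1+o(1)]q_\Gamma$. Given that it occurs, the binned $\Gamma$-data are within $o(1)$ of their law under $\mathcal M_\Gamma$.*

*Proof.* Assign distinct levels to the junctions. Given $\omega$, this assignment has probability $\prod p_n^2\prod|U_{mn}|^2$. The first product is over initial junctions, and the second is over runs of $\Gamma$.

Finitely many distinct variables $N|U_{mn}|^2$ converge, with all moments, to independent variables $\chi_\nu^2/\nu$. These have mean $1$ and second moment $1+2/\nu$. By permutation invariance, the average over $U$ does not depend on the assignment. Summing over assignments gives $[1+o(1)]q_\Gamma$.

The same computation describes the conditional law of the junction energies. Choose distinct indices uniformly and independently of the spectra, and then reweight by $\prod(Np_n)^2$.

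Before reweighting, reveal the bins of these energies one at a time. There are polynomially many relevant histories, so those with probability below $N^{-D}$ are negligible when $D$ is large. Conditioning on any other history preserves overwhelming probability. By Eq. (7), $\mu(A)=\rho(A)+O(LN^{-1/2})$ with such probability for each Borel set $A\subset I$, and likewise for $\tilde\mu$. Hence the next energy is within $o(1)$ in total variation of its semicircle law.

On $\Omega$ the weight is bounded and equals $[1+o(1)]\prod e^{-2\beta E_n}/z(\beta)^2$. Off $\Omega$ it is polynomially bounded. The binned energies are thus asymptotically independent, with laws $\rho_{2\beta}$ and $\tilde\rho$.

Finally, condition on the occurrence of $\Gamma$ and on these bins, again discarding values of very small probability. The law of $\omega$ then has polynomially bounded density. Given $\omega$, the other runs remain independent samples from $P$, so Lemma 5 applies. ∎

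We must still impose that no other cycle occurs. For this we show that binning hides a loop whose position is unknown.

For a loop $\gamma$ of fixed length, let $f_\gamma$ be the likelihood ratio of its binned work values under $\mathcal M_\gamma$, relative to independent samples from $Q$. Fix $\eta>0$, and set $f_\gamma$ to zero unless all these bins lie in $\{d\ge\eta\}$. Its mean is then $1-O(\eta^3)$.

Any proper subset of the work values on a loop has a bounded joint density. Hence $f_\gamma\le C_\eta/\epsilon$, and the conditional mean of $f_\gamma$ given a proper subset of its runs is at most $C_\eta$. Among pairs of loops, a fraction $O(1/k)$ share a run and a fraction $O(1/k^2)$ share all their runs. The average of $f_\gamma$ over all positions therefore has variance at most

$$C_\eta\big[k^{-1}+(k^2\epsilon)^{-1}\big]\to0.\tag{16}$$

Letting $\eta\to0$, we see that a uniformly placed loop changes the law of the binned work by $o(1)$. By iteration, the same holds for any fixed number of loops.

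Now fix $r$, and let $\lambda^{(r)}=\sum_{2\ell\le r}\lambda_\ell$. For each pattern $\Gamma$ of total length at most $r$, choose a function $G_\Gamma$ of the binned $\Gamma$-data with $|G_\Gamma|\le1$. Let $\mathbf 1_\Gamma$ indicate that $\Gamma$ occurs, and let $\xi_\Gamma$ count the other cycles of length at most $r$. For each fixed $j$, uniformly in the $G_\Gamma$,

$$\sum_\Gamma\mathbb E\Big[\mathbf 1_\Gamma G_\Gamma\binom{\xi_\Gamma}j\Big]=\frac{(\lambda^{(r)})^j}{j!}\sum_\Gamma q_\Gamma\,\mathcal M_\Gamma[G_\Gamma]+o(1).\tag{17}$$

To see this, expand the binomial coefficient over sets $\Gamma'$ of $j$ further cycles. If the cycles of $\Gamma\cup\Gamma'$ are not vertex-disjoint, their union has more edges than vertices. Such terms total $O(L/N)$.

To the other terms apply Lemma 6 with the pattern $\Gamma\cup\Gamma'$. The binned junction energies of $\Gamma'$ determine the bins of its work values, except with probability $O(N^{-2}/\epsilon)+o(1)$. Summing over the positions of $\Gamma'$ and using Eq. (16) gives Eq. (17).

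The Bonferroni inequalities state that $|\mathbf 1_{\xi=0}-\sum_{j<K}(-1)^j\binom\xi j|\le\binom\xi K$. Letting $K\to\infty$ after $N\to\infty$, we obtain

$$\sum_\Gamma\mathbb E\big[\mathbf 1_\Gamma\mathbf 1_{\xi_\Gamma=0}\,G_\Gamma\big]=e^{-\lambda^{(r)}}\sum_\Gamma q_\Gamma\,\mathcal M_\Gamma[G_\Gamma]+o(1).\tag{18}$$

The artificial record chooses $\Gamma$ with probability $[1+o(1)]e^{-\lambda}q_\Gamma$. As $r\to\infty$, the total mass on the right of Eq. (18) tends to one, and longer cycles are negligible by item 2 above.

Define the *extended record* of a tame graph as the pattern $\Gamma$ of all its cycles together with the $\Gamma$-data. We have proved that the true and artificial extended records agree, after binning, up to $o(1)$ in total variation.

### C. Removing the bins

It remains to show that both extended records are within $o(1)$ of having densities that are constant on products of bins.

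For the artificial record, the squared Hellinger distance between $Q$ and its bin average is at most

$$C\int_J\frac{|B(w)|^2}{Q(w)}\,dw+CQ(J^c)=O(N^{-2.02}/\delta+\delta^3)=o(1/N).$$

Squared Hellinger distance is subadditive over independent factors. The junction energies have continuous densities, and their number is tight. This settles the artificial record.

For the true record, let $\mathbf i=((m_i,n_i))_{i\le k}$ list the transitions. Let $F_{\mathbf i}$ be the joint density of $\mathbf i$ and the two ordered spectra, extended by zero to $\mathbb R^{2N}$. Up to a constant, it is the product of the two densities (1) and $\prod_ip_{n_i}$.

For a vertex $u$, let $E_u$ be its energy and $\Delta_u$ its distance to the nearest level of the same spectrum. Define the locally Lipschitz function

$$\Psi_{\mathbf i}=\min\big(1,N^2\min_u\Delta_u\big)\sqrt{F_{\mathbf i}}.$$

By Lemma 2, $\sum_{\mathbf i}\|\Psi_{\mathbf i}-\sqrt{F_{\mathbf i}}\|_2^2\le L/N$. Differentiation gives $|\partial_u\Psi_{\mathbf i}|\le s_u\sqrt{F_{\mathbf i}}$. For rigid spectra, Eq. (5) allows us to take

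$$s_u=L\big[N+\min(\Delta_u^{-1},N^2)\big],$$

and otherwise $s_u=CN^3(1+|E_u|)$ suffices. Integrating the tail bound of Lemma 2 yields

$$\mathbb E\,s_u^2\le LN^2\quad\text{for every }u.\tag{19}$$

Suppose that $\mathbf i$ is tame. Choose as roots all vertices on cycles and one vertex in each tree component. The root energies and the work values of the runs outside cycles form linear coordinates on $\mathbb R^{2N}$, with unit Jacobian. Each coordinate derivative is, up to sign, a sum of at most $L$ derivatives $\partial_u$ from one component.

Let $\bar\Psi_{\mathbf i}$ be the average of $\Psi_{\mathbf i}$ over the bins of the coordinates that belong to the extended record. The Poincaré inequality on a product of intervals has a constant independent of the dimension. It gives

$$\sum_{\mathbf i\ \rm tame}\|\Psi_{\mathbf i}-\bar\Psi_{\mathbf i}\|_2^2\le L\,\mathbb E\Big[N^{-4}\sum_us_u^2+\sum_{i=1}^k|B(w_i)|^2\sum_{u\sim i}s_u^2\Big],\tag{20}$$

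where $u\sim i$ means that $u$ lies in the component of run $i$.

The first term is at most $L/N$, and the complement of $\Omega$ contributes negligibly. On $\Omega$, Eqs. (13) and (14) give

$$|B(\tilde E_m-E_n)|^2\le C\epsilon^2N^2/(\hat m\hat n).$$

Run $i$ is the transition $(m,n)$ with probability at most $L/N^2$. The other runs connect any further vertex to $m$ or $n$ with probability at most $L/N$. By Eq. (19), the second term is therefore at most

$$Lk\epsilon^2\sum_{m,n}\frac1{\hat m\hat n}\,\mathbb E\Big[s_m^2+s_n^2+\frac1N\sum_us_u^2\Big]\le LN^3\epsilon^2=LN^{-0.04}.$$

The Cauchy–Schwarz inequality now gives $\sum_{\mathbf i\ \rm tame}\|F_{\mathbf i}-\bar\Psi_{\mathbf i}^2\|_1\to0$. Integrate out the roots of the tree components, and sum over all tame $\mathbf i$ with a given pattern. This turns $\bar\Psi_{\mathbf i}^2$ into a function that is constant on products of bins, as required.

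The two extended records thus agree up to $o(1)$ without binning. The record is a function of the extended record, so part (a) is proved. ∎

## V. Analysis above the threshold

Above $k_c$ the record determines some level spacings exactly. Almost surely the $2N$ levels are linearly independent over the rationals. The minimal rationally dependent sets of work values are then precisely the cycles of the graph, as in Ref. [11].

Call two levels of the same spectrum *linked* if three internally disjoint paths join them. The edge sets $A_1,A_2,A_3$ of these paths can be recognized from the record. They are disjoint, nonempty and of even size, and their union contains exactly the three cycles $A_i\cup A_j$. Conversely, any three sets with these properties are such paths. Indeed, the union of two distinct cycles that share an edge contains three internally disjoint paths with common ends.

The relation on $A_1\cup A_2$ has coefficients $\pm1$ and is unique up to sign. Its partial sum over $A_1$ is, up to sign, the difference of the two linked levels. Hence the smallest distance $\Delta$ between linked levels is a function of the record. We set $\Delta=\infty$ if no levels are linked.

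**Lemma 7.** *Let $\alpha>1$ and $\omega\in\Omega$, and fix $K$ disjoint pairs of initial levels. The probability that no pair is linked is at most $(1-c)^K+o(1)$, uniformly in $\omega$ and in the pairs, with $c>0$ independent of $K$.*

*Proof.* Choose $1<\alpha'<\alpha$. A Poisson number of runs with mean $\alpha'k_c$ is at most $k$ with probability $1-o(1)$. We may therefore use independent edges with probabilities $1-e^{-\Lambda_{mn}}$, where now $\Lambda v=(\alpha'+o(1))v$.

Mark the $2K$ given vertices as used, and treat the pairs in turn. For each member of the current pair, look for three unused neighbors, and for $M$ unused neighbors of each of those. Mark vertices as used when they are chosen. The number of unused neighbors of a vertex is asymptotically Poisson, with mean bounded below. So this stage succeeds with probability at least $c(M)>0$, and it produces six sets of size $M$.

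Grow a tree from each set in turn, taking all unused neighbors of one generation as the next. Suppose that fewer than $N^{0.7}$ vertices are used and that the current generation $A$ has weight $v(A)=\sum_{u\in A}v_u$. By Eq. (8), the weight of the next generation is a sum of independent terms, with mean $(\alpha'+o(1))v(A)$ and variance at most $Cv(A)$.

The ratio of the two weights thus lies in $[(1+\alpha')/2,\,2\alpha']$, except with probability $C/v(A)$. If it does not, abandon the pair without marking that generation. These failure probabilities sum to at most $C/M$, which is below $1/2$ for a large fixed $M$.

Stop each tree at its first generation that has at least $N^{0.6}$ vertices and lies on a prescribed side. We prescribe the initial side for the three trees of one member, and the final side for those of the other. In total, only $O(KN^{0.6})$ vertices are used.

No edge between two last generations has been examined. By the definition of $\Omega$, the total intensity between two of them on opposite sides is at least $cN^{0.2}$. The three required connections are thus present with probability $1-o(1)$. Each pair therefore succeeds with probability bounded below, whatever happened to the earlier pairs. ∎

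The test is

$$\hat\nu=\begin{cases}1,&\Delta\le N^{-1.4},\\2,&N^{-1.4}<\Delta\le N^{-1.25},\\4,&\Delta>N^{-1.25}.\end{cases}\tag{21}$$

For the GOE, the number of gaps below $N^{-1.4}$ tends to infinity in probability [16]. By Lemma 7, one of them joins linked levels with probability tending to one. The same argument with Ref. [17] gives $\Delta\le N^{-1.25}$ for the GUE.

By Lemma 2, the GUE has a gap below $N^{-1.4}$ with probability at most $LN^{-0.2}$. The GSE has a gap below $N^{-1.25}$ with probability at most $LN^{-0.25}$. This proves part (b). ∎

The test does not need infinite precision. The paths in Lemma 7 have length $O(\ln N)$, so it suffices to inspect signed sums of $O(\ln N)$ work values. These give $e^{O(\ln^2N)}$ possible integer forms in the levels. Restrict to the likely event that the spectra are rigid and all gaps exceed $N^{-2}$. There, moving one level by up to $N^{-3}$ changes the density (1) by a bounded factor. A given nonzero form thus has modulus below $\eta$ with probability at most $CN^3\eta$. By a union bound, errors up to $e^{-\ln^3N}$ in each work value are harmless.

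Fine resolution is nevertheless essential. By Lemma 5, a detector that reports only the bins (13) learns asymptotically nothing about the class from any $k=O(N)$ runs.

## VI. Conclusions

The work distribution of Ref. [2] is common to the three Gaussian ensembles, and we have found how much exact data it takes to see past it. At fixed nonzero temperature and below $k_c$ runs, the record asymptotically consists of independent samples from that distribution and a Poisson number of loops. Level repulsion is invisible there, and the class enters only through the fourth moment of the eigenvector overlaps. Above $k_c$ the cycles overlap, individual spacings can be extracted, and level repulsion identifies the class.

The result concerns information, and we do not claim that the test (21) is computationally efficient. We have also not treated the critical window $k/k_c\to1$, or temperatures that vanish with $N$.

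## Appendix A: Proof of Lemma 1

Let $\varphi_j$ be the orthonormal Hermite functions, so that

$$\sqrt2\,\varphi_j'=\sqrt j\,\varphi_{j-1}-\sqrt{j+1}\,\varphi_{j+1}.\tag{A1}$$

Take $n=N$ for $\nu=1,2$ and $n=2N$ for $\nu=4$, and rescale the levels to $x=\sqrt{2n}\,E/a$. The Gaussian weight becomes $e^{-x^2/2}$ for $\nu=1$ and $e^{-x^2}$ otherwise. Let $\Pi$ project onto $\varphi_0,\dots,\varphi_{n-1}$, and put

$$K(x)=\sum_{j<n}\varphi_j(x)^2,\qquad\sigma(x)=\pi^{-1}\sqrt{(2n-x^2)_+}.$$

Applying $|f(x)|^2\le\|f\|_2\|f'\|_2$ on the range of $\Pi$ gives $K\le C\sqrt n$. The mean GUE density, scaled to radius one, differs from the semicircle by at most $C/[n(1-y^2)]$ for $|y|\le1-Cn^{-2/3}$ [20]. Since $K$ and $\sigma$ have equal mass, this implies $\|K-\sigma\|_1\le C\ln n$. Hence $\|K-\sigma\|_2^2\le C\sqrt n\ln n$. By the Cauchy–Schwarz inequality, it suffices to prove, in the variable $x$,

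$$\ln\mathbb E\,e^{\sum\phi(x_i)}\le\frac Nn\int\phi K+C\ln^4n\,\big(1+\sqrt n\,\|\phi\|_2^2\big).\tag{A2}$$

*Unitary ensemble.* For bounded $\psi>0$, Andréief's identity gives

$$\mathbb E\prod\psi(x_i)=\det G\le e^{\mathrm{Tr}(G-1)}=e^{\int(\psi-1)K},\qquad G_{jl}=\int\psi\varphi_j\varphi_l.\tag{A3}$$

Take $\psi=e^\phi\le1+\phi+\phi^2$.

*Orthogonal ensemble.* Superpose two independent spectra, and order the points as $x_1<y_1<\dots<x_N<y_N$. By the superposition identity [21], their density is proportional to

$$\prod_{i<j}(x_j-x_i)(y_j-y_i)\prod_ie^{-(x_i^2+y_i^2)/2}.$$

Integrating out the $x_i$ leaves a multiple of $\det[\varphi_j(y_i)]\det[\int_{-\infty}^{y_i}\varphi_j]$. By Eq. (A1), the functions in the second determinant span the same space as $\varphi_0,\dots,\varphi_{N-2}$ and $\Phi(y)=\int_{-\infty}^y\varphi_0$. Therefore

$$\mathbb E\prod\psi(y_i)=\det G'/b_{N-1},\qquad b_j=\int\Phi\varphi_j,$$

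where $G'$ is $G$ with its last column replaced by $(\int\psi\Phi\varphi_j)_j$.

Integration by parts gives $b_0=\sqrt\pi$, $b_1=\sqrt2$ and $b_{j+1}=\sqrt{j/(j+1)}\,b_{j-1}$. Thus $b_{N-1}\ge N^{-1/2}$. For $\psi=e^{2\phi}$ we have $\|G^{-1}\|\le e^2$, and the new column has polynomially bounded norm. Cramer's rule then yields $\mathbb E\prod\psi(y_i)\le N^C\det G$.

By reflection, the same bound holds for the $x_i$. The Cauchy–Schwarz inequality and Eq. (A3) now give, for a single GOE spectrum,

$$\big(\mathbb E\,e^{\sum\phi}\big)^2\le N^C\exp\int(e^{2\phi}-1)K.$$

Since $e^{2\phi}-1\le2\phi+5\phi^2$, this implies Eq. (A2).

*Symplectic ensemble.* Put $h=e^\phi-1$ and $\partial=d/dx$. On the range of $\Pi$ define $D=\Pi\partial\Pi$ and $Y=\Pi h\partial\Pi$. De Bruijn's identity [22] gives

$$\Big(\mathbb E\prod[1+h(x_i)]\Big)^2=\det\big[1+\tfrac12D^{-1}(Y-Y^{\mathsf T})\big].\tag{A4}$$

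The Fourier transform commutes with $\Pi$ and turns $\partial$ into multiplication by $i\xi$. By the Christoffel–Darboux formula, $D$ has eigenvalues $i\zeta_j$, where the $\zeta_j$ are the zeros of $\varphi_n$. Its normalized eigenfunctions satisfy

$$\hat e_j(\xi)=\frac{\varphi_n(\xi)}{\sqrt2\,(\xi-\zeta_j)},\qquad\partial e_j=i\zeta_je_j+c_j\varphi_n,\qquad|c_j|^2=\tfrac12.\tag{A5}$$

We use the following classical bounds [23]. The zeros are symmetric, lie in $|\xi|\le\sqrt{2n+1}$, and are at least $\pi/\sqrt{2n+1}$ apart. Also $|\varphi_n|\le Cn^{-1/4}$ and $|\varphi_n'|\le Cn^{1/4}$ on $|\xi|\le\sqrt n$. Since $n$ is even, it follows that $\sum_j|\zeta_j|^{-1}\le C\sqrt n\ln n$.

For $|\zeta_j|\le\sqrt n/2$ we get $\|e_j\|_\infty\le\|\hat e_j\|_1\le Cn^{-1/4}\ln n$. Here the region $|\xi|>\sqrt n$ is handled by the Cauchy–Schwarz inequality. For the other zeros we use $\sum_j|e_j|^2=K$. Together these give

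$$\sum_j|e_j(x)|^2/|\zeta_j|\le C\ln^3n.$$

With $T=|D|^{-1/2}\Pi$, this bound and Eq. (A5) yield

$$\|Th\|_{\rm HS}^2\le C\ln^3n\,\|h\|_2^2,\qquad\|\partial T\|^2\le C\sqrt n\ln n.$$

Set $\tau=\|Th\|_{\rm HS}\|\partial T\|$. Since $TDT$ is unitary on the range of $\Pi$, the matrix in Eq. (A4) is similar to $1+A$ with $\|A\|_{\rm HS}\le\tau$. Moreover $\mathrm{Tr}A=\mathrm{Tr}\,D^{-1}Y$. Write $\partial\Pi=D+(1-\Pi)\partial\Pi$. The first part contributes $\int hK$ to this trace. The second has rank one and contributes at most $\tau$.

Finally,

$$|\det(1+A)|^2=\det(1+A+A^*+A^*A)\le\exp\big(2\,\mathrm{Re}\,\mathrm{Tr}A+\|A\|_{\rm HS}^2\big).$$

Hence $2\ln\mathbb E\,e^{\sum\phi}\le\int hK+\tau+\tau^2/2$. Since $\tau^2\le C\sqrt n\ln^4n\,\|\phi\|_2^2$, Eq. (A2) follows. ∎

## Appendix B: Proof of Lemma 2

By reflection, assume $n\le N/2$. In a rigid spectrum, Eq. (5) provides an index $j$ with $n<j\le n+L$ and $E_{j+1}-E_j\ge c/N$. It suffices to bound, for each such $j$, the probability of the event $A$ that the spectrum is rigid, this inequality holds, and $E_{n+1}-E_n\le s/N$.

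Shift $E_{n+1},\dots,E_j$ upward by $t\le c/(2N)$, and consider the density (1). All distances to lower levels increase, and $E_{n+1}-E_n$ grows by a factor at least $tN/s$. The distances to higher levels shrink, but Eq. (5) gives

$$\sum_{n<i\le j<l}(E_l-E_i)^{-1}\le LN.$$

These distances and the Gaussian weight therefore cost at most a factor $e^{-LNt}$. So there is $t_0=1/(LN)$ such that, for $t_0/2\le t\le t_0$, the shift multiplies the density on $A$ by at least $c(t_0N/s)^\nu$.

If $s>t_0N/4$, the lemma is trivial. Otherwise this range of $t$ contains at least $t_0N/(4s)$ multiples of $s/N$. The corresponding images of $A$ are disjoint, because their values of $E_{n+1}-E_n$ lie in disjoint intervals. Shifts preserve volume, so $c(t_0N/s)^{1+\nu}\Pr(A)\le1$. Summing over $j$ proves the lemma. ∎
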